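# Lévy Approximation of Random Walks over Translation-Invariant VC Classes

Claude

*Autonomous unpublished manuscript*

## Abstract

Lévy processes have been proposed as a model for learning from time-dependent samples. We study how much this model loses when the data come from an arbitrary random walk. Let $\mathcal C$ be a translation-invariant, measurably parametrized class of subsets of $\mathbb R^K$ with finite VC dimension. For every step distribution and every $n\ge2$, we construct a Lévy process whose marginals at the times $n,2n,\dots,n^2$ agree with those of the walk, uniformly over $\mathcal C$, up to $(D\log_2 2n)^Cn^{-2/3}$. Here $D\ge1$ bounds the dual VC dimension and $C$ is an absolute constant. No moment, symmetry or smoothness assumption is needed, and the exponent $2/3$ is optimal by a theorem of Arak. Thus Kolmogorov's uniform limit theorem holds for all such classes, with the optimal rate up to logarithms.

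The bound extends to the joint law of $M$ membership tests at a cost polynomial in $\log M$. It also extends to Polish abelian groups, with shifted compound Poisson laws as approximants. The main step is a structure theorem: as seen by such a class, a random walk needs only polylogarithmically many frequent steps.

**Keywords:** Lévy process, random walk, infinitely divisible distribution, VC dimension, expected risk, uniform limit theorem

## 1. Introduction

In statistical learning theory, distributions are compared through the risks that they assign to a function class. Two mutually singular distributions may therefore be interchangeable. The classical instance is the theorem of Vapnik and Chervonenkis (1971): over a class of finite VC dimension, a distribution can be replaced by the empirical distribution of a large i.i.d. sample.

For time-dependent samples, Zhang and Tao (2013) took Lévy processes as a representative model and studied risk bounds through the infinite divisibility of their marginals. This raises the question of how representative the model is. Data with i.i.d. increments in discrete time form a random walk, whose marginals need not be infinitely divisible (ID). They never are when the steps are bounded and non-constant. Ordinary limit theorems do not answer the question, since they are not uniform in the step distribution and many walks have no limit law.

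For thresholds on the real line, the question is classical. Kolmogorov (1956) proved that the $n$-fold convolution of any distribution is within $O(n^{-1/5})$ of an ID law, uniformly over half-lines. After work of Prokhorov, Meshalkin, Kolmogorov and Le Cam, the exact order $n^{-2/3}$ was found by Arak (1981); see Arak and Zaitsev (1988). Presman (1973) obtained the order $n^{-1/3}$ for multivariate distribution functions. Götze and Zaitsev (2018) and Götze et al. (2019) carried related estimates over to convex polyhedra.

In total variation, Presman (1983) obtained the order $n^{-2/3}$ for binomial laws, whereas Zaitsev (1991) showed that approximation is impossible for general laws. Some restriction on the test sets is therefore necessary. The positive results above for general laws use a geometric restriction. We show that a combinatorial one suffices, namely finite VC dimension together with translation invariance.

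### 1.1 Overview of Main Results

The main result is Theorem 6. It approximates every random walk by a Lévy process over any such class, with Arak's exponent. It covers non-convex semialgebraic sets and the losses of ReLU networks, with polynomial dependence on the dimension and the network size. It also yields total variation bounds on finite abelian groups and on lattices.

The proof has three parts.

1. Two entropy inequalities show that convolution powers are smooth to high order when tested against a VC class (Theorems 2 and 3).
2. A counting argument turns this smoothness into low rank. All but a small part of the step distribution can then be replaced by polylogarithmically many atoms (Theorem 4).
3. Walks with few frequent steps are approximated in total variation by an explicit compound Poisson law (Theorem 5).

Several ideas have earlier sources. Theorem 2 adapts the entropy proof of Chang's inequality by Impagliazzo et al. (2014). Theorem 3 is in the spirit of regularity lemmas for bounded VC dimension (Lovász and Szegedy, 2010; Alon et al., 2019). The low-rank step uses the maximal-volume principle of Goreinov and Tyrtyshnikov (2001). Simplifying a sum by matching moments is familiar from Daskalakis and Papadimitriou (2015). Theorem 5 is a multinomial version of the result of Presman (1983), proved here by Lindeberg's method.

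### 1.2 Organization of the Paper

Section 2 sets up the problem, and Section 3 collects facts on ID laws. Section 4 states the three ingredients. Section 5 gives the main theorem and its consequences for risks. Section 6 discusses convergence and sharpness, and Section 7 concludes. The longer proofs are in the appendices.

## 2. Problem Setup

Let $S_t=\xi_1+\dots+\xi_t$, where the $\xi_i\in\mathbb R^K$ are independent with a common law $F$. We regard $S_t=(\mathbf x_t,\mathbf y_t)$ as an input-output pair, observed at the times $n,2n,\dots,Nn$. Given a class $\mathcal F$ of loss functions $f:\mathbb R^K\to[0,1]$, define the expected risk

$$R_S(f):=\frac1N\sum_{r=1}^N\mathbb Ef(S_{rn}).$$

This is the discrete counterpart of the time-averaged risk of Zhang and Tao (2013).

We seek a Lévy process $Z$ for which $\sup_{f\in\mathcal F}|R_S(f)-R_Z(f)|$ is small. The process may depend on $F$, $n$ and the class, but one process must serve every $f$. The error bound must not depend on $F$.

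## 3. Infinitely Divisible Distributions and Lévy Processes

We work on a Polish abelian group $G$, the main case being $\mathbb R^K$. Products and powers of finite signed measures are convolutions, $1$ stands for $\delta_0$, and $\|\sigma\|:=|\sigma|(G)$. Thus $S_t$ has law $F^t$.

### 3.1 Compound Poisson Laws

For a finite measure $\nu$, put $\mathrm{CP}(\nu):=e^{-\|\nu\|}\sum_{k\ge0}\nu^k/k!$. On $\mathbb R^K$, the laws $\delta_{tb}\,\mathrm{CP}(t\nu)$, $t\ge0$, are the marginals of a Lévy process.

We need three standard estimates. First, for a probability measure $V$ and $\lambda>0$,

$$\|(V-1)\,\mathrm{CP}(\lambda V)\|\le\lambda^{-1/2}.\tag{1}$$

Indeed, the left side is at most $\mathbb E|P/\lambda-1|$, where $P$ is Poisson with mean $\lambda$.

Second, if a probability measure $U$ gives mass at least $\pi$ to each of two points $x\ne y$, then

$$\|(\delta_x-\delta_y)U^m\|\le2(m\pi)^{-1/2}.\tag{2}$$

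To see this, write $U^m$ as a mixture of laws having the factor $((\delta_x+\delta_y)/2)^B$, where $B\sim\mathrm{Bin}(m,2\pi)$. Given $B$, the norm is at most $2(B+1)^{-1/2}$, and $\mathbb E(B+1)^{-1}\le(2m\pi)^{-1}$.

Third, by Barbour and Hall (1984),

$$\|\mathrm{Bin}(t,p)-\mathrm{Poisson}(tp)\|\le2p.\tag{3}$$

### 3.2 The Uniform Limit Theorem on the Line

**Theorem 1 (Arak, 1981)** *There are absolute constants $c,C>0$ such that, for all $n\ge1$,*

$$cn^{-2/3}\le\sup_F\inf_Q\sup_x\big|F^n(-\infty,x]-Q(-\infty,x]\big|\le Cn^{-2/3},$$

*where $F$ ranges over all laws on $\mathbb R$ and $Q$ over all ID laws.*

We use only the lower bound, and only to discuss sharpness.

## 4. Smoothing Inequalities and Sparsification

### 4.1 Preliminaries

#### 4.1.1 Notations

Let $\mathcal C$ be a nonempty class of Borel subsets of $G$. The *cells* of $M$ sets are the nonempty atoms of the partition that they generate. Let $\Phi_M$ consist of the functions $\phi:G\to\{-1,1\}$ that are constant on the cells of some $M$ members of $\mathcal C$. Define the seminorm

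$$\|\sigma\|_M:=\sup_{\phi\in\Phi_M}\Big|\int\phi\,d\sigma\Big|=\sup_{C_1,\dots,C_M\in\mathcal C}\ \sum_{\text{cells }A}|\sigma(A)|.$$

It increases with $M$ and lies between $\sup_{A\in\mathcal C}|\sigma(A)|$ and $\|\sigma\|$. We write $u_x:=\delta_x-1$. The letter $C$ without a subscript denotes absolute constants.

#### 4.1.2 Conditions

**(C1)** Every translate of a member of $\mathcal C$ belongs to $\mathcal C$.

**(C2)** There is $D\ge1$ such that, for every $M\ge1$, any $M$ members of $\mathcal C$ have at most $(2M)^D$ cells.

**(C3)** $\mathcal C=\{C_\theta:\theta\in\Theta\}$ for a Polish space $\Theta$, and $\{(\theta,x):x\in C_\theta\}$ is Borel.

Condition (C3) is the usual measurability requirement. Condition (C1) gives

$$\|\sigma\tau\|_M\le\|\sigma\|_M\|\tau\|.\tag{4}$$

Condition (C2) holds for some $D$ exactly when $\mathcal C$ has finite VC dimension $d$. By Sauer's lemma, any $D\ge1$ that bounds the dual VC dimension will do, and the dual VC dimension is less than $2^{d+1}$ (Assouad, 1983). The following classes satisfy all three conditions.

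- The sets $\{P>0\}\subset\mathbb R^K$, where $P$ is a polynomial of degree at most $\Delta$. By Warren (1968), one may take $D=K\log_2(4e\Delta)$.
- The coordinate half-spaces $\{x_i>s\}$ and $\{x_i<s\}$ in $\mathbb R^K$, with $D=K$.
- All subsets of a finite group $G\ne\{0\}$, with $D=\log_2|G|$.

Given integers $n\ge2$ and $M\ge1$, we put

$$\Lambda:=D\log_2(2Mn)\ge2.$$

### 4.2 Smoothing Inequalities

The first inequality says that the class can hardly detect a change of one typical step in a long sum.

**Theorem 2** *Assume (C2). Let $H$ be a finitely supported probability measure, and let $X,X'$ be independent with law $H$. For all integers $m,M\ge1$,*

$$\mathbb E\big\|(\delta_X-\delta_{X'})H^{m-1}\big\|_M^2\le\frac{8D\ln(2mM)}m.$$

To pass to higher differences, one would like to multiply such bounds. The seminorms are not submultiplicative, but they nearly are if more test sets are allowed on the factors.

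**Theorem 3** *Assume (C1) and (C2). Let $\sigma_1,\dots,\sigma_s$ be finitely supported signed measures with $\|\sigma_l\|\le2$. For all integers $M,T\ge1$,*

$$\|\sigma_1\cdots\sigma_s\|_M\le\prod_{l=1}^s\|\sigma_l\|_{MT}+2^{s+1}s\,\frac{D\ln(2MT)}T.$$

Taking $T$ to be a power of $n$ makes the last term polynomially small, and costs only a logarithm in Theorem 2.

### 4.3 Sparsification

The next result is the structure theorem.

**Theorem 4** *Assume (C1)–(C3). For every probability measure $F$ on $G$ and all $n\ge2$, $M\ge1$, there are probability measures $U,V$ and a mixture $F'=(1-p)U+pV$ such that $U$ is supported on at most $\Lambda^C$ points, $p\le\Lambda^Cn^{-2/3}$, and*

$$\max_{n\le t\le n^2}\|F^t-(F')^t\|_M\le\Lambda^C/n.$$

For mixtures of this form, approximation is possible in total variation.

**Theorem 5** *Let $F=(1-p)U+pV$ be a mixture of probability measures on $G$, where $U$ is supported on at most $J$ points and $J\ge2$. For every $n\ge1$, there are $a\in G$ and a finite measure $\nu$ such that, for all integers $r\ge1$,*

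$$\|F^{rn}-\delta_{ra}\mathrm{CP}(r\nu)\|\le J^C(p+n^{-2/3}).$$

## 5. Approximation of Risks by Lévy Processes

We now state the main result.

**Theorem 6** *Assume (C1)–(C3). For every probability measure $F$ on $G$ and all $n\ge2$, $M\ge1$, there are $a\in G$ and a finite measure $\nu$ such that*

$$\max_{r=1,\dots,n}\big\|F^{rn}-\delta_{ra}\mathrm{CP}(r\nu)\big\|_M\le\big(D\log_2(2Mn)\big)^C\,n^{-2/3},\tag{5}$$

*where $C$ is an absolute constant. When $G=\mathbb R^K$, the approximating laws are those of $Z_{rn}$ for a single Lévy process $Z$.*

**Proof.** Apply Theorem 5 to the mixture $F'$ of Theorem 4, and use the triangle inequality and $\|\cdot\|_M\le\|\cdot\|$. On $\mathbb R^K$, let $Z$ be the compound Poisson process with jump measure $\nu/n$, plus the drift $a/n$. ∎

The theorem controls expected risks, and also the joint law of the observed losses of finitely many classifiers.

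**Corollary 7** *Assume (C1)–(C3) on $\mathbb R^K$. Let $S$ be any random walk and let $n\ge2$.*

*(i) Suppose that every set $\{f>s\}$, with $f\in\mathcal F$ and $s\in[0,1]$, is a union of cells of some $M$ members of $\mathcal C$. Then there is a Lévy process $Z$ such that, for all $N\le n$,*

$$\sup_{f\in\mathcal F}|R_S(f)-R_Z(f)|\le\Lambda^Cn^{-2/3}.$$

*(ii) For all $N,M\ge1$, there is a Lévy process $Z$ such that, for any $C_1,\dots,C_M\in\mathcal C$, the laws of the arrays $(\mathbf 1_{C_j}(S_{rn}))_{r\le N,\,j\le M}$ and $(\mathbf 1_{C_j}(Z_{rn}))_{r\le N,\,j\le M}$ differ in total variation by at most*

$$N\big(D\log_2(2NMn)\big)^Cn^{-2/3}.$$

For example, let $g$ range over feedforward networks with $w$ ReLU units, affine outputs, and arbitrary depth and weights. Let $f(\mathbf x,\mathbf y)=\min\{1,|g(\mathbf x)-\mathbf y|^2\}$. Each activation pattern contributes $w$ affine inequalities and one quadratic inequality, and together these decide whether $f>s$. Part (i) therefore applies with $\Delta=2$ and $M=(w+1)2^w$. One Lévy process reproduces the risks of all these networks up to

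$$\big(K(w+\log_22n)\big)^Cn^{-2/3}.$$

The case $w=0$ is the affine channel model considered by Zhang and Tao (2013), with a truncated square loss.

## 6. Convergence Analysis

### 6.1 Asymptotic Convergence

The right side of (5) tends to zero whenever $D\log(2M)=n^{o(1)}$, uniformly in $F$. Hence the dimension and the number of tests may grow with $n$. The number of tests can even be large enough to separate all possible positions of the walk.

**Corollary 8** *For $n\ge2$, the law $F^n$ is within total variation distance $B^Cn^{-2/3}$ of a shifted compound Poisson law in each of the following cases:*

*(i) $G\ne\{0\}$ is a finite abelian group, and $B=\log_2|G|\cdot\log_2(2n)$;*

*(ii) $F$ is supported on $\{-L,\dots,L\}^K$ with $L\ge1$, and $B=K\log_2(2Ln)$.*

### 6.2 Rate of Convergence

By Theorem 1, the exponent $2/3$ in (5) cannot be increased, even for half-lines. The factor involving $D$ is also needed.

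**Proposition 9** *Let $K=4n$, and let $F$ be uniform on the standard basis of $\mathbb R^K$. Let $\mathcal C$ be the class of coordinate half-spaces, and let $M=2K(n+1)$. Then $\|F^n-Q\|_M>1/10$ for every ID law $Q$.*

In this example $D=4n$, while $\log M$ and the VC dimension are $O(\log n)$. Thus (5) requires a positive power of $D$, and $D$ cannot be replaced there by the primal VC dimension.

## 7. Conclusion

Over a measurably parametrized, translation-invariant VC class, every random walk is close to a Lévy process at the times $n,2n,\dots,n^2$. The error is $n^{-2/3}$ up to logarithmic factors, whatever the step distribution. The only properties of the test sets that enter the estimate are translation invariance and the number of cells they generate.

The theorem is an existence result, and the constant $C$ given by the proof is large. We have not determined whether the logarithms can be removed for a fixed class, nor the best power of $D$. Sums of non-identically distributed steps are also left open.

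## Appendix A. Proofs of Theorems 2 & 3

Entropy $\mathrm{Ent}$ and mutual information $I$ are measured in nats.

**Proof of Theorem 2.** Fix points $x_i^0,x_i^1$ for $1\le i\le m$, and put

$$Q_i=\prod_{j\ne i}\frac{\delta_{x_j^0}+\delta_{x_j^1}}2,\qquad\alpha_i=\big\|(\delta_{x_i^0}-\delta_{x_i^1})Q_i\big\|_M.$$

For each $i$, choose $M$ sets attaining $\alpha_i$. This is possible because the measures are finitely supported. Let $\eta_1,\dots,\eta_m$ be independent fair bits, and let $Y$ be the cell of all $mM$ chosen sets that contains $\sum_ix_i^{\eta_i}$.

The laws of $Y$ given $\eta_i=0$ and given $\eta_i=1$ are at distance at least $\alpha_i$. Pinsker's inequality gives $I(\eta_i;Y)\ge\alpha_i^2/8$. Since the bits are independent,

$$\frac18\sum_i\alpha_i^2\le\sum_iI(\eta_i;Y)\le\mathrm{Ent}(Y)\le D\ln(2mM).$$

Now draw all the points independently from $H$. Given $x_i^0$ and $x_i^1$, the mean of $Q_i$ is $H^{m-1}$. Jensen's inequality finishes the proof. ∎

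**Proof of Theorem 3.** We may assume that no $\sigma_l$ is zero. Fix $\phi\in\Phi_M$, and let $q(x)$ be the cell of the corresponding $M$ sets that contains $x$. Let $Y_l\sim|\sigma_l|/\|\sigma_l\|$ be independent, and put $\gamma=D\ln(2MT)/T$.

Fix $l$. Let $W_1,\dots,W_T$ be independent copies of $\sum_{j\ne l}Y_j$, independent of $Y_l$. Given the $W_t$, the vector $(q(Y_l+W_t))_{t\le T}$ takes at most $(2MT)^D$ values, by (C1) and (C2). The chain rule gives an index $t$ with

$$\mathrm{Ent}\big(q(Y_l+W_t)\,\big|\,(q(Y_l+W_i))_{i<t},\,W_1,\dots,W_t\big)\le\gamma.$$

Fix values of $W_1,\dots,W_{t-1}$ for which this bound still holds. We obtain the cell map $q_l$ of at most $MT$ sets such that

$$\mathrm{Ent}\big(q(Y_l+W)\mid q_l(Y_l),W\big)\le\gamma,$$

where $W$ is an independent copy of $\sum_{j\ne l}Y_j$.

Let $Y_l'$ be a conditionally independent copy of $Y_l$ given $q_l(Y_l)$, with the pairs $(Y_l,Y_l')$ independent over $l$. Two independent draws from a law $(\pi_i)$ differ with probability $\sum\pi_i(1-\pi_i)\le\sum\pi_i\ln(1/\pi_i)$. Hence

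$$\Pr\{q(Y_l+W)\ne q(Y_l'+W)\}\le\gamma.$$

Each $Y_l'$ has the same law as $Y_l$. Replacing the variables one at a time therefore gives

$$\Pr\Big\{\phi\Big(\sum_lY_l\Big)\ne\phi\Big(\sum_lY_l'\Big)\Big\}\le s\gamma.$$

Now write

$$\int\phi\,d(\sigma_1\cdots\sigma_s)=\Big(\prod_l\|\sigma_l\|\Big)\,\mathbb E\Big[\phi\Big(\sum_lY_l\Big)\prod_l\operatorname{sgn}\sigma_l(\{Y_l\})\Big].$$

Replacing $Y_l$ by $Y_l'$ inside $\phi$ changes this by at most $2^{s+1}s\gamma$. After the replacement, conditioning on the cells turns the expression into

$$\sum_{A_1,\dots,A_s}\bar\phi(A_1,\dots,A_s)\prod_l\sigma_l(A_l),$$

where $A_l$ ranges over the cells of $q_l$ and $|\bar\phi|\le1$. Its absolute value is at most $\prod_l\|\sigma_l\|_{MT}$. ∎

## Appendix B. Proof of Theorem 4

In this appendix, $x\lesssim y$ means $x\le\Lambda^Cy$ for an absolute constant $C$, and $m:=\lceil n^{1/3}\rceil$. We first sparsify one half of a distribution.

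**Lemma 10** *Every finitely supported probability measure $H$ can be written as $H=\frac12(B+H')$, with probability measures $B$ and $H'$, so that*

$$\|(B-B')H^{18m}\|_M\lesssim n^{-3}$$

*for some probability measure $B'$ supported on $\lesssim1$ points.*

**Proof.** Put $R=H^{18m}$, and write $\sigma\equiv\tau$ when $\|(\sigma-\tau)R\|_M\lesssim n^{-3}$. By (4), we may add $\lesssim1$ such relations, and multiply them by measures of norm $\lesssim1$. These operations will be nested only boundedly often.

*Step 1: differences of order 18 are negligible.* Apply Theorem 2 with $Mn^3$ sets. By averaging and Markov's inequality, there are a point $x_0$ and a finite set $A$ with $H(x_0+A)\ge1/2$ and

$$\|u_aH^m\|_{Mn^3}\lesssim n^{-1/6}\qquad(a\in A).$$

Theorem 3 with $s=18$ and $T=n^3$ then gives

$$u_{a_1}\cdots u_{a_{18}}\equiv0\qquad\text{for all }a_1,\dots,a_{18}\in A.\tag{6}$$

Set $k=\lceil(53\Lambda)^2\rceil$, and take any $a_1,\dots,a_k\in A$. For a Laurent polynomial $P(z_1,\dots,z_k)$, let $P[a]$ be the measure obtained by substituting $\delta_{a_i}$ for $z_i$. Let $\widetilde P$ be the Taylor polynomial of $P$ of degree 17 at $(1,\dots,1)$.

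Suppose that the coefficients of $P$ have absolute sum $\lesssim1$, and that its exponent vectors have $\ell_1$ norm $\lesssim1$. We claim that the coefficients of $\widetilde P$ have absolute sum $\lesssim1$, and that

$$P[a]\equiv\widetilde P[a].\tag{7}$$

Indeed, $z^\alpha-1$ telescopes into $|\alpha|_1$ terms $\pm(z_i-1)z^\beta$ with $|\beta|_1\le|\alpha|_1$. Apply the same expansion to $z^\beta$, and continue to depth 18. This writes $z^\alpha$ as a sum of $\lesssim1$ signed products of at most 17 factors $z_i-1$, plus $\lesssim1$ signed products of a monomial and 18 such factors. The first sum is the Taylor polynomial, and (6) disposes of the second.

*Step 2: truncated logarithms are nearly dependent.* Define

$$\mathsf L(x)=\sum_{j=1}^{17}\frac{(-1)^{j+1}x^j}j,\qquad\ell_a=\mathsf L(u_a),\qquad\Gamma(a,\phi)=\int\phi\,d(\ell_aR).$$

We claim that there is $0<\gamma\lesssim n^{-3}$ with the following property. For any $a_1,\dots,a_k\in A$ and $\phi_1,\dots,\phi_k\in\Phi_M$, some nonzero $c\in\{-1,0,1\}^k$ satisfies

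$$\Big|\sum_ic_i\Gamma(a_i,\phi_j)\Big|\le\gamma\qquad(1\le j\le k).\tag{8}$$

For $\eta\in\{0,1\}^k$, put $g_\eta=\sum_i\eta_ia_i$. Let $\mathcal I$ be the set of sums of at most 17 of the $a_i$, allowing repetitions and the empty sum. Then $|\mathcal I|\le(k+1)^{17}$, so there are at most $2^{19k}$ triples $(\eta,j,x)$ with $x\in\mathcal I$.

Put $T=40kn^6$. By Hoeffding's inequality and a union bound, there are points $y_1,\dots,y_T$ such that, for all these triples,

$$\Big|\frac1T\sum_{t=1}^T\phi_j(g_\eta+x+y_t)-\int\phi_j\,d(\delta_{g_\eta+x}R)\Big|\le n^{-3}.$$

The functions $g\mapsto\phi_j(g+x+y_t)$ are all constant on the cells of at most $Mk|\mathcal I|T$ members of $\mathcal C$. By (C2), the binary logarithm of the number of these cells is at most

$$D\log_2\big(80Mn^6(k+1)^{19}\big)\le26\Lambda\log_2(k+1)\le52\Lambda\sqrt k<k.$$

Hence $g_\eta$ and $g_{\eta'}$ lie in the same cell for some $\eta\ne\eta'$. Their sample averages coincide, so

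$$\Big|\int\phi_j\,d\big((\delta_{g_\eta}-\delta_{g_{\eta'}})\delta_xR\big)\Big|\le2n^{-3}\qquad(j\le k,\ x\in\mathcal I).\tag{9}$$

Put $c=\eta-\eta'$. The functions $\sum_ic_i\mathsf L(z_i-1)$ and $\mathsf L(z^c-1)$ have the same Taylor polynomial of degree 17, namely that of $\sum_ic_i\ln z_i$. Moreover,

$$\mathsf L(z^c-1)=(z^\eta-z^{\eta'})P,\qquad P=z^{-\eta'}\sum_{j=1}^{17}\frac{(1-z^c)^{j-1}}j.$$

Applying (7) twice gives

$$\sum_ic_i\ell_{a_i}\equiv(\delta_{g_\eta}-\delta_{g_{\eta'}})\widetilde P[a].$$

The measure $\widetilde P[a]$ is supported on $\mathcal I$ and has norm $\lesssim1$. Thus (9) implies (8).

*Step 3: a small spanning set.* Regard $\Gamma$ as a matrix with rows indexed by $A$ and columns by $\Phi_M$. It has finitely many distinct columns. Put $\tau=2k\gamma$. Among all square submatrices of size $0\le r\le k$, choose $\Gamma_0$ to maximize $|\det\Gamma_0|/\tau^r$, where the empty determinant is 1. In particular, $\det\Gamma_0\ne0$.

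Suppose that $r=k$. By maximality and the cofactor formula, the entries of $\Gamma_0^{-1}$ have absolute value at most $1/\tau$. The vector in (8) satisfies $c^\top=(c^\top\Gamma_0)\Gamma_0^{-1}$, so its entries have absolute value at most $k\gamma/\tau=1/2$. This is impossible, and hence $r<k$.

Let $b_1,\dots,b_r$ index the rows of $\Gamma_0$. For $a\in A$, choose $c_i(a)$ so that $\Gamma(a,\cdot)-\sum_ic_i(a)\Gamma(b_i,\cdot)$ vanishes on the columns of $\Gamma_0$. Cramer's rule and maximality give $|c_i(a)|\le1$. At any other column, the residual is a bordered determinant divided by $\det\Gamma_0$, so its absolute value is at most $\tau$. Therefore

$$\ell_a\equiv\sum_{i=1}^rc_i(a)\ell_{b_i}\qquad(a\in A).\tag{10}$$

*Step 4: exponentiation.* Let $\mathsf E(x)=\sum_{j=0}^{17}x^j/j!$. The fixed polynomial $\mathsf E(\mathsf L(x))-1-x$ is divisible by $x^{18}$. By (6) and (10),

$$\delta_a\equiv\mathsf E(\ell_a)\equiv\Psi(a):=\mathsf E\Big(\sum_ic_i(a)\ell_{b_i}\Big).$$

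The second relation uses that both sides of (10) have norm $\lesssim1$.

All the measures $\Psi(a)$ lie in the span of the monomials of degree at most 17 in the $\ell_{b_i}$. This space has dimension at most $k^{17}$. Let $B$ be $H$ conditioned on $x_0+A$. Carathéodory's theorem gives a probability measure $B'$ on at most $k^{17}+1$ points of $x_0+A$ with

$$\int\Psi(x-x_0)\,dB'(x)=\int\Psi(x-x_0)\,dB(x).$$

Hence $B\equiv B'$. Finally, $B\le2H$, so $H'=2H-B$ is a probability measure. ∎

**Proof of Theorem 4.** The class $\Phi_M$ has finite VC dimension and is measurably parametrized. By the Vapnik–Chervonenkis theorem (see Dudley, 1999), some empirical measure $\widehat F$ satisfies $\|F-\widehat F\|_M\le n^{-4}$. By (4), $\|F^t-\widehat F^t\|_M\le n^{-2}$ for $t\le n^2$. We may therefore assume that $F$ is finitely supported.

We apply Lemma 10 repeatedly, each time setting aside enough mass to supply its smoothing factor. Put $\rho=72m/n$, $H_0=F$ and $w_0=1$. While $w_j>\rho$, use the lemma to write $H_j=\frac12(B_j+H_{j+1})$, with approximant $B_j'$, and put $w_{j+1}=(w_j-\rho)/2$. Then

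$$w_jH_j=\rho H_j+w_{j+1}B_j+w_{j+1}H_{j+1}.$$

The procedure stops at some $L\le\log_2n$, and yields

$$F=\sum_{j<L}w_{j+1}B_j+pV,\qquad pV:=\rho\sum_{j<L}H_j+w_LH_L.$$

Here $p\le(L+1)\rho\lesssim n^{-2/3}$. Define $F'=\sum_{j<L}w_{j+1}B_j'+pV$. The first sum is supported on $\lesssim1$ points, as required.

Both $F$ and $F'$ dominate $\rho H_j$ for each $j<L$. For $t\ge n$, a $\mathrm{Bin}(t-1,\rho)$ variable has mean at least $36m$. By Chernoff's bound, it falls below $18m$ with probability at most $e^{-m}$. Consequently, for $0\le i<t$,

$$F^i(F')^{t-1-i}=H_j^{18m}\sigma+\sigma',\qquad\|\sigma\|\le1,\quad\|\sigma'\|\le e^{-m}.$$

Insert this into the identity

$$F^t-(F')^t=\sum_{i<t}\sum_{j<L}w_{j+1}(B_j-B_j')F^i(F')^{t-1-i}.$$

Lemma 10 gives $\|F^t-(F')^t\|_M\lesssim t(n^{-3}+e^{-m})\lesssim1/n$ for $n\le t\le n^2$. ∎

## Appendix C. Proof of Theorem 5

In this appendix, $x\lesssim y$ means $x\le J^Cy$. We may assume $n\ge(4J)^3$, since otherwise the bound is trivial. Move every atom of $U$ of mass less than $n^{-2/3}$ into $V$, and renormalize. This increases $p$ by at most $Jn^{-2/3}$, so we may assume that all atoms of $U$ have mass at least $n^{-2/3}$.

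### C.1 Removing the Rare Steps

Let $\bar U$ be the reflection of $U$. We have

$$1-U\bar U=-\frac12\sum_{x,y}U\{x\}U\{y\}(\delta_x-\delta_y)^2\delta_{-x-y}.$$

For $m\ge2$, apply (2) to each of the two differences, with $\pi=\min(U\{x\},U\{y\})$. This gives $\|(1-U\bar U)U^m\|\le CJ/m$. Telescoping $1-(U\bar U)^k$ yields

$$\|U^{t-k}-U^t\bar U^k\|\le CJk/t\qquad(t\ge n,\ 0\le k\le t),$$

the case $k>t/2$ being trivial.

Now $F^t=\mathbb E[V^BU^{t-B}]$ with $B\sim\mathrm{Bin}(t,p)$. Together with (3), the last bound gives

$$\|F^t-U^t\,\mathrm{CP}(tpV\bar U)\|\le CJp.\tag{11}$$

It remains to approximate $U^{rn}$. List the atoms of $U$ as $x_0,\dots,x_I$, with masses $p_0\ge\dots\ge p_I\ge n^{-2/3}$. Then $I<J$ and $p_0\ge1/J$. The case $I=0$ is immediate. Otherwise, let $e_1,\dots,e_I$ be the standard basis of $\mathbb Z^I$, let $e_0=0$, and put $W=\sum_{i=0}^Ip_i\delta_{e_i}$.

Up to a shift, $U$ is the image of $W$ under the homomorphism $e_i\mapsto x_i-x_0$. By (11), it suffices to find $a\in\mathbb Z^I$ and a finite measure $\nu$ on $\mathbb Z^I$ such that

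$$\|W^{rn}-\delta_{ra}\mathrm{CP}(r\nu)\|\lesssim n^{-2/3}\qquad(r\ge1).\tag{12}$$

### C.2 Matching Three Cumulants

Unless stated otherwise, indices run over $1,\dots,I$. Put

$$\epsilon_i=(np_i)^{-1/2}\le n^{-1/6},\qquad|y|=\sum_i\epsilon_i|y_i|.$$

We will use repeatedly that

$$p_i\epsilon_i\le n^{-1/2},\qquad p_i\epsilon_i^2=n^{-1},\qquad p_i\epsilon_i^3\le n^{-7/6}.\tag{13}$$

Identify vectors with linear forms, so that they can be multiplied. The first three cumulants of $W$ are

$$\mu=\sum_ip_ie_i,\qquad\kappa_2=\sum_ip_ie_i^2-\mu^2,\qquad\kappa_3=\sum_ip_ie_i^3-3\mu\sum_ip_ie_i^2+2\mu^3.$$

Define

$$\alpha=\sum_{0\le j<i\le I}p_ip_j\delta_{e_i-e_j},\qquad q_i=p_i\Big(p_i+2\sum_{j>i}p_j\Big)\le2Jp_i^2.$$

Direct expansion gives $\int y\,d\alpha=\sum_i(p_i-q_i)e_i$, $\int y^2d\alpha=\kappa_2$, and

$$\int y^3d\alpha=\sum_i(p_i-q_i)e_i^3+3\sum_{1\le j<i}p_ip_j(e_ie_j^2-e_i^2e_j).$$

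Since $n^{2/3}p_i\ge1$, we can choose $\lambda_i\in[n^{2/3}p_i,\,2n^{2/3}p_i]$ so that $a_i:=nq_i+\lambda_i$ is an integer. Put

$$\nu_0=n\alpha-\sum_i\lambda_i\delta_{e_i}.$$

Because $n^{1/3}\ge4J$, this measure is nonnegative, and

$$\nu_0\{e_i\}\ge np_i/(2J).\tag{14}$$

By construction,

$$a+\int y\,d\nu_0=n\mu,\qquad n\kappa_2-\int y^2d\nu_0=\sum_i\lambda_ie_i^2.$$

The cubic defect is

$$T:=n\kappa_3-\int y^3d\nu_0=\sum_ia_ie_i^3-3n\mu\sum_ip_ie_i^2+2n\mu^3-3n\sum_{1\le j<i}p_ip_j(e_ie_j^2-e_i^2e_j).$$

Write $T=\sum T_{ijk}e_ie_je_k$ with symmetric coefficients. From (13) and $n^{-1/3}\le\lambda_i\epsilon_i^2\le2n^{-1/3}$, we obtain

$$\theta:=\sum_{i,j,k}|T_{ijk}|\epsilon_i\epsilon_j\epsilon_k\lesssim n^{-1/2}.$$

We now supply both defects by a nonnegative measure of mean zero. Put

$$h=\max\{n^{-1/6},\,36n^{1/3}\theta\}\lesssim n^{-1/6},\qquad f_i=\lceil h/\epsilon_i\rceil e_i,$$

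so that $h\le|f_i|\le2h$. Use the polarization identity

$$xyz=\frac1{48}\sum_{s\in\{-1,1\}^3}s_1s_2s_3(s_1x+s_2y+s_3z)^3,$$

and absorb negative coefficients by reflecting the vectors. This gives $T=\int y^3d\omega$ for a nonnegative measure $\omega$ of mass at most $\theta/h^3$, supported on vectors $\pm f_i\pm f_j\pm f_k$. The measure

$$\nu_1=\frac16\int(\delta_{2y}+2\delta_{-y})\,d\omega(y)$$

has first moment $0$, second moment $\int y^2d\omega$, and third moment $T$.

The remaining quadratic defect is $\sum_i\lambda_ie_i^2-\int y^2d\omega$. In the basis $(f_i)$, its first term is diagonal, with entries between $n^{-1/3}/(4h^2)$ and $2$. The entries of its second term have absolute sum at most $9\theta/h^3\le n^{-1/3}/(4h^2)$.

The defect is therefore diagonally dominant. Hence it is a nonnegative combination of the squares $f_i^2$ and $(f_i\pm f_j)^2$, with total weight at most its trace, which is at most $2J$. Splitting each weight equally between a vector and its negative gives a symmetric measure $\nu_2$ with this second moment.

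Set $\nu=\nu_0+\nu_1+\nu_2$. The law $Q:=\delta_{a/n}\mathrm{CP}(\nu/n)$ on $\mathbb R^I$ has the same first three cumulants as $W$, and hence the same moments up to order three. Moreover,

$$\|\nu_1+\nu_2\|\lesssim1,\qquad|y|\lesssim n^{-1/6}\ \text{ on the support of }\nu_1+\nu_2.\tag{15}$$

### C.3 The Error in One Step

Let $g\in C^4(\mathbb R^I)$ satisfy $|\partial_i\partial_j\partial_k\partial_lg|\le\epsilon_i\epsilon_j\epsilon_k\epsilon_l$ for all indices. We claim that

$$\Big|\int g\,d(W-Q)\Big|\lesssim n^{-5/3}.\tag{16}$$

Since the moments agree, we may subtract from $g$ its cubic Taylor polynomial at zero. Then

$$\Big|\int g\,du_x\Big|\le|x|^4,\qquad\Big|\int g\,d(u_xu_y\delta_z)\Big|\le|x||y|\big(|x|+|y|+|z|\big)^2.\tag{17}$$

Put $b=a/n$, $\beta=\nu/n$, $v=\int u_y\,d\beta(y)$ and $\tau=\int_0^1(1-s)\mathrm{CP}(s\beta)\,ds$. Taylor's formula for $\mathrm{CP}(\beta)=\exp(v)$ gives

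$$Q=1+v+u_b+u_bv+v^2\tau\delta_b.$$

By (13) and (15), the moments $m_k=\int|y|^kd\beta$ satisfy

$$m_1\lesssim n^{-1/2},\qquad m_2\lesssim n^{-1},\qquad m_3\lesssim n^{-7/6}.$$

Also $|b|\lesssim n^{-1/2}$, and $\int|z|^2d(\tau\delta_b)\le|b|^2+m_2+m_1^2\lesssim n^{-1}$. By (17), the last three terms of $Q$ together contribute

$$\lesssim|b|^4+|b|m_3+|b|^3m_1+m_1m_3+m_1^2/n\lesssim n^{-5/3}.$$

It remains to treat $W-1-v$. Use the identity $u_{e_i-e_j}=u_{e_i}+u_{-e_j}+u_{e_i}u_{-e_j}$ to split this measure into three groups of terms.

- The terms $u_{e_i}$ and $u_{-e_i}$ have coefficients of total absolute value $q_i+\lambda_i/n$. They contribute at most $\sum_i(q_i+\lambda_i/n)\epsilon_i^4\lesssim n^{-5/3}$.
- The terms $-p_ip_ju_{e_i}u_{-e_j}$ with $1\le j<i$ contribute at most $4\sum(p_i\epsilon_i^3)(p_j\epsilon_j)\lesssim n^{-5/3}$, since $\epsilon_j\le\epsilon_i$.
- The term $-n^{-1}\int u_y\,d(\nu_1+\nu_2)$ contributes $\lesssim n^{-5/3}$, by (15).

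This proves (16).

### C.4 Summing the Errors

Let $t=rn$. Every law $R=W^\ell Q^{\ell'}$ with $\ell+\ell'\ge t-1$ satisfies

$$\|u_{e_i}u_{e_j}u_{e_k}u_{e_l}R\|\lesssim r^{-2}\epsilon_i\epsilon_j\epsilon_k\epsilon_l.\tag{18}$$

Indeed, the larger of the two powers splits into four factors, each with exponent at least $t/16$. Apply (2) to each factor if it is a power of $W$, and (1) with (14) if it is a power of $Q$.

Let $\zeta$ be the law of the sum of five independent uniform vectors in $[0,1]^I$. For measurable $\phi$ with $|\phi|\le1$, the function

$$g(x)=\int\phi(x+y)\,d(\zeta R)(y)$$

is in $C^4$. Each derivative turns a uniform average into a unit difference, so the fourth derivatives of $g$ are bounded by the left side of (18).

Put $\Delta=W^t-Q^t$. Telescoping and (16) give

$$\|\zeta\Delta\|\lesssim t\,r^{-2}n^{-5/3}\le n^{-2/3}.$$

To remove $\zeta$, note that $Q^t=\delta_{ra}\mathrm{CP}(r\nu)$, so $\Delta$ is supported on $\mathbb Z^I$. Taking integer parts of all coordinates maps $\zeta\Delta$ to $\zeta'\Delta$, where $\zeta'$ is a law on $\{0,\dots,4\}^I$. Hence $\|\zeta'\Delta\|\lesssim n^{-2/3}$.

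We can write $1-\zeta'=\sum_iu_{e_i}\tau_i$ with $\|\tau_i\|\le4$. Applying (18) to $W^t$ and to $Q^t$ gives

$$\|(1-\zeta')^4\Delta\|\lesssim\Big(\sum_i\epsilon_i\Big)^4\lesssim n^{-2/3}.$$

Finally, $1=(1-\zeta')^4+\zeta'\sum_{j=0}^3(1-\zeta')^j$, so

$$\|\Delta\|\le\|(1-\zeta')^4\Delta\|+15\|\zeta'\Delta\|\lesssim n^{-2/3}.$$

This is (12), and Theorem 5 follows. ∎

## Appendix D. Proofs of Corollaries 7 & 8 and Proposition 9

**Proof of Corollary 7.** For (i), apply (5) to the sets $\{f>s\}$, integrate over $s\in[0,1]$, and average over $r$.

For (ii), apply Theorem 6 with $NM$ in place of $M$. Replace the $N$ independent increments of the sampled walk by those of $Z$, one at a time. When the other increments are fixed, the array depends on the remaining increment only through the cells of $NM$ translates of the $C_j$. Each replacement therefore costs at most the bound of Theorem 6. ∎

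**Proof of Corollary 8.** For (i), take all subsets of $G$ and $M=1$.

For (ii), use the $M=2K(2nL+1)$ coordinate half-spaces with integer thresholds in $[-nL,nL]$. Each point of the support of $F^n$ is then a cell by itself. Hence $\|F^n-Q\|_M=\|F^n-Q\|$ for every law $Q$, and Theorem 6 applies with $D=K$. ∎

**Proof of Proposition 9.** The half-spaces with thresholds $0,\dots,n$ isolate each point of the support of $F^n$, so again $\|F^n-Q\|_M=\|F^n-Q\|$. Suppose that this distance is at most $1/10$. Then $Q$ has an atom. An ID law with an atom has the form $\delta_a\mathrm{CP}(\lambda V)$ with $V\{0\}=0$ (Sato, 1999, Theorem 27.4).

The atoms of $F^n$ have mass at most $1/K\le1/4$. Thus $e^{-\lambda}\le1/4+1/10<1/e$, and $\lambda>1$. By (1),

$$\|(V-1)F^n\|\le1+2/10.$$

On the other hand, $F^n$ is supported on the set $\Sigma$ of nonnegative integer vectors with coordinate sum $n$. If $y\ne0$ and $S_n+y\in\Sigma$, then $y$ has a negative coordinate $i$, and the walk must have taken a step $e_i$. For fixed $y$, this has probability at most $n/K=1/4$. Hence $VF^n(\Sigma)\le1/4$ and $\|(V-1)F^n\|\ge3/2$, a contradiction. ∎
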